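# Personalized Multi-tier Federated Learning with Changing Teams: Optimal Rates and Fractional Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

PerMFL trains global, team and device models through two nested Moreau envelopes. Only its global server carries state between rounds, so it runs unchanged when devices move between teams. We ask how many global rounds such movement costs, and we find the optimal rate over all deterministic server rules. Let $L$ be the smoothness of the device envelopes and $\gamma$ the team penalty. Fixed teams allow the rate $T^{-2}$. With changing teams, the optimal rate for smooth convex losses is $\Theta(T^{-2}+(L/\gamma)^2T^{-1})$, so any amount of team personalization eventually rules out acceleration. For least squares it is $\Theta(T^{-p})$, where
$$p=2-\frac2\pi\arcsin\frac{L}{L+2\gamma},$$
and it is attained by momentum of fractional order $p$. These rates are for losses with a common zero. For other losses, the upper bounds hold with an added constant multiple of the optimal loss.

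## 1 Introduction

Multi-tier federated learning (FL) places team servers between the devices and a global server. Banerjee, Dadras, Yurtsever and Bhuyan [1] use this structure for personalization. Their method, PerMFL, ties each device model to a team model, and each team model to a global model, by quadratic penalties. They leave the choice of teams to an outside mechanism and keep the teams fixed during training.

Teams defined by location do not stay fixed, because devices move. PerMFL appears well suited to this. It reinitializes all team and device models in every global round, and it needs no bounded-drift assumption. However, its global objective depends on the partition into teams. When the partition changes, the server receives the gradient of a different function. These functions agree up to a constant factor, and they may all have the same minimizers. Does the change cost anything, if the server uses the replies in the best possible way?

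We show that it does, and that the cost depends on the class of losses. Our **contributions** are the following.

1. We prove that the averaged iterate of PerMFL tolerates any sequence of teams. We find the exact worst-case factor by which team formation inflates its loss.
2. We determine the minimax rate for smooth convex losses up to absolute constants, throughout the penalty range of [1]. Momentum gains a factor of order at most $(\gamma/L)^2$ over the $1/T$ rate.
3. We determine the minimax rate for least squares, for all penalties and without logarithmic factors. Its exponent takes every value between $1$ and $2$ as $\gamma$ varies.

## 2 Related Work

**Multi-tier FL.** DemLearn [5] rebuilds its groups during training. Feng et al. [6] and Chen et al. [7] bound the convergence of hierarchical averaging with mobile devices. Those bounds concern particular algorithms that train a single model. We know of no earlier minimax rate for changing teams.

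**Personalized FL.** Personalization by Moreau envelopes is due to Dinh et al. [2]. Hanzely et al. [3] give lower bounds and optimal accelerated methods for two tiers, and Lyu et al. [4] treat known clusters. In these works, as in [1], the objective is the same in every round.

**Acceleration under errors.** Algorithm 1 adapts the intermediate gradient methods of Devolder, Glineur and Nesterov [10]. Errors proportional to the gradient norm are studied in [11], among others. The errors caused by regrouping need not satisfy such a bound. For a *fixed* linear operator, the shape of the spectrum governs the best rate [12, 13]. We use Szegő's inequality for polynomials near a corner [14], together with the resisting oracle of Nemirovski and Yudin [9]. Fractional integrators as a way to keep a phase margin go back to Bode [15], and our discretization follows Lubich [16]. Frequency-domain analysis of optimization methods is developed in [17].

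**Motivation.** Global rounds are the expensive resource in multi-tier FL, and server momentum is the usual way to save them. Our results say how much of that saving survives when the teams change.

## 3 PerMFL with Changing Teams

### 3.1 Team formation

There are $n=MN$ devices, with convex $L_f$-smooth losses $f_j:\mathbb R^d\to[0,\infty)$. In the *least-squares* case every $f_j$ is quadratic. In round $t$, a partition $\mathcal P_t$ divides the devices into $M$ teams of size $N$. The *schedule* $(\mathcal P_t)$ is arbitrary. Every device takes part in every round with the same weight.

### 3.2 Formulation

We count global rounds and take the inner problems to be solved exactly. This is the limit of many inner iterations, which the analysis in [1] approximates.

**Device-level updates.** Device $j$ contributes the envelope
$$\tilde f_j(w)=\min_y\Big\{f_j(y)+\frac\lambda2\|y-w\|^2\Big\}.$$
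It is nonnegative, convex and $L$-smooth, with $L=\lambda L_f/(\lambda+L_f)$. We write
$$r=\frac L\gamma,\qquad \kappa=1+r,\qquad \theta=\arcsin\frac r{2+r},\qquad p=2-\frac{2\theta}\pi,\qquad \nu=p-1.$$
The condition $\gamma>2\lambda>4L_f$ of [1] implies $r<1/6$.

**Team-level updates.** Let $F_i$ be the average of $\tilde f_j$ over the current members of team $i$. On receiving $x^t$, the team computes
$$w_i^t=\arg\min_w\Big\{F_i(w)+\frac\gamma2\|w-x^t\|^2\Big\}.$$
The average of the $M$ minimum values is the PerMFL objective $\phi_{\mathcal P_t}(x^t)$.

**Server-level updates.** The server receives the average $\bar w^t$ of the team models, or equivalently
$$G^t=\gamma(x^t-\bar w^t)=\nabla\phi_{\mathcal P_t}(x^t).$$
PerMFL sets $x^{t+1}=x^t-\beta G^t$. A *server rule* chooses each $x^t$ as an arbitrary deterministic function of the earlier replies, and outputs a point $\hat x$ after $T$ rounds.

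We measure the output by the team-independent loss $F=\frac1n\sum_j\tilde f_j$. By Lemma 1, every partition satisfies
$$\phi_{\mathcal P}\le F\le\kappa\phi_{\mathcal P},\qquad F\le\frac1n\sum_jf_j\le\Big(1+\frac{L_f}\lambda\Big)F.\tag{1}$$
The rates below therefore also apply to every PerMFL objective and to the ordinary training loss.

**Synthesis.** We use two server rules. The first caps the momentum.

> **Algorithm 1: Capped momentum**
>
> Set $y^0=v^0=0$ and $m_t=\min\{1+t/8,\ 1/(8r^2)\}$. For $t=0,\dots,T-1$:
> 1. Send $x^t=(1-1/m_t)y^t+v^t/m_t$ and receive $G^t$.
> 2. Set $v^{t+1}=v^t-m_tG^t/(4L)$.
> 3. Set $y^{t+1}=(1-1/m_t)y^t+v^{t+1}/m_t$.
>
> Output $\hat x=\sum_t m_ty^{t+1}\big/\sum_tm_t$.

The second replaces the second difference in the heavy-ball method by a difference of order $p$. It uses an integer $\Gamma$, depending only on $r$, that is fixed in Appendix C.1.

> **Algorithm 2: Fractional momentum**
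>
> Set $v=0$. For $\tau=2,4,8,\dots$, run a stage of $h=\Gamma\tau$ rounds:
> 1. Define $c_0=1,c_1,c_2,\dots$ by $\sum_kc_kz^k=1/\Phi(z)$, where
> $$\Phi(z)=\frac{(1-z)^p+h^{-\nu}(1-z)}{1+h^{-\nu}}.$$
> 2. For $t=0,\dots,h-1$, counted within the stage, send
> $$x^t=(1-1/\tau)^{t+1}v-\frac1\gamma\sum_{s<t}c_{t-s}G^s.$$
> 3. Replace $v$ by $\frac1h\sum_{t<h}\bar w^t$.
>
> After $T$ rounds in total, output the current $v$.

### 3.3 Convergence guarantees

The upper bounds hold for every schedule and every comparison point $x^\circ$, with $R=\|x^\circ\|$. We begin with PerMFL itself.

**Proposition 1.** *For $x^0=0$ and $0<\beta\le1/\gamma$, PerMFL satisfies*
$$\frac1T\sum_{t=1}^TF(x^t)\le\rho\Big(F(x^\circ)+\frac{R^2}{2\beta T}\Big),\qquad\rho=1+\frac{r^2}{1+2r}.$$
*The factor $\rho$ on $F(x^\circ)$ cannot be lowered, even for two fixed teams.*

In the range of [1], $\rho<49/48$. Team formation thus has little effect on the loss that is eventually reached. Its effect on the best possible speed is much larger.

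Call a federation *$R$-realizable* if $F(x^*)=0$ for some $\|x^*\|\le R$. All objectives in (1) then have the same minimizers. Define
$$\mathcal E_T^{\rm cvx}=\sup_d\ \inf_{\text{server rules on }\mathbb R^d}\ \sup_{\substack{R\text{-realizable federations}\\ \text{and schedules}}}F(\hat x),$$
and define $\mathcal E_T^{\rm ls}$ likewise for least squares. For comparison, if the teams are fixed, Nesterov's method [8] applied to $\phi_{\mathcal P}$ gives $F(\hat x)=O(LR^2/T^2)$.

**Theorem 1 (Convex).**

*(a) If $r\le1/3$, Algorithm 1 satisfies*
$$F(\hat x)\le4F(x^\circ)+128\,LR^2\max\Big\{\frac1{T^2},\frac{r^2}T\Big\}.$$

*(b) For all $r>0$ and $T\ge1$,*
$$\mathcal E_T^{\rm cvx}\ge\frac{r^2}{5(4+3r)^2}\cdot\frac{LR^2}{T+1}.$$

*Together with Theorem 2(b), this gives $\mathcal E_T^{\rm cvx}=\Theta\big(LR^2(T^{-2}+r^2T^{-1})\big)$ for $r\le1/3$, with absolute constants.*

*Proof sketch.* Each reply is the slope of an affine lower model of $F$ with relative error $O(r^2)$. This allows momentum over about $r^{-2}$ rounds. For the lower bound, the server must discover $T+1$ constraints. In each round the teams are chosen so that one undiscovered constraint masks all the others. Appendix B has the proof.

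**Theorem 2 (Least squares).** *Let $r>0$ and $T\ge1$.*

*(a) There is a constant $C$, depending only on $r$, such that on least-squares federations Algorithm 2 satisfies*
$$F(\hat x)\le C\Big(F(x^\circ)+\frac{LR^2}{T^p}\Big).$$

*(b) We have*
$$\mathcal E_T^{\rm ls}\ge\frac{LR^2}{24\kappa\,(4T+2)^p}.$$

*Proof sketch.* Regrouping turns the residual vector by an angle of at most $\theta$. A difference operator of order $p$ shifts phases by less than $p\pi/2=\pi-\theta$. The two effects together stay below $\pi$, and Parseval's identity converts this margin into an error bound. Conversely, a schedule can imitate a non-symmetric linear operator whose spectrum fills a lens with corner angle $2\theta$. Polynomials of degree $T$ resolve that corner only down to scale $T^{-p}$. Appendix C has the proof.

For example, $p\approx1.951$ at $r=1/6$, and $p=5/3$ at $r=2$.

**Remark 1.** If $F$ is $\mu$-strongly convex with minimizer $x^*$, then $\|v-x^*\|^2\le2F(v)/\mu$. Restart either algorithm with the origin moved to the current point $v$. It returns a point of loss at most $F(v)/2+O(\min F)$ after $O(\sqrt{L/\mu}+r^2L/\mu)$ rounds in the setting of Theorem 1(a). For least squares, $O((L/\mu)^{1/p})$ rounds suffice, with constants depending on $r$.

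**Remark 2.** The slowdown is a cost of personalizing the teams. If each team returned $\nabla F_i(x^t)$ without training a team model, the average would not depend on the partition. This is the limit $r\to0$. The lower bounds use teams of two, and they hold even if the server knows the whole schedule in advance.

## 4 Conclusions

We determined the optimal number of global rounds for the PerMFL protocol under changing teams. General convex losses eventually lose acceleration, while least squares retains a fractional part of it, set by the ratio $L/\gamma$. Our lower bounds use many devices and concern deterministic servers that see only the average team model. We leave open the rates for a bounded number of teams, for a server that sees individual team models, and for inner loops of fixed length.

## Appendix A. Preliminaries and Supporting Lemmas

**Lemma 1 (Standard facts).** *Let $g\ge0$ be convex and $L$-smooth. Then $\|\nabla g\|^2\le2Lg$, and for every $s>0$,*
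$$g(x)\le(1+L/s)\Big(g(w)+\frac s2\|x-w\|^2\Big).\tag{2}$$
*Moreover, $g$ is the $\lambda$-envelope of a nonnegative convex $L_f$-smooth function, which is quadratic if $g$ is.*

*Proof.* The first claim follows from $0\le g(w-\nabla g(w)/L)\le g(w)-\|\nabla g(w)\|^2/(2L)$. Smoothness then gives $\sqrt{g(x)}\le\sqrt{g(w)}+\sqrt{L/2}\,\|x-w\|$, and Cauchy–Schwarz gives (2). Finally, $g^*-\|\cdot\|^2/(2\lambda)$ is strongly convex with modulus $1/L-1/\lambda=1/L_f$. Its conjugate is $L_f$-smooth, has envelope $g$, and has the same infimum as $g$. This construction preserves quadratics. ∎

Minimizing (2) over $w$, and doing the same for $f_j$ with $L_f$ in place of $L$, proves (1). By the last claim, we may specify examples through their envelopes. In the lower bounds we rescale to $L=R=1$, so that $\gamma=1/r$.

**Lemma 2 (Affine model).** *Consider a round with query $x$, team models $w_i$ and reply $G$. Put*
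$$\ell(y)=\frac1M\sum_i\big(F_i(w_i)+\langle\nabla F_i(w_i),y-w_i\rangle\big),\qquad\Delta(y)=\frac1M\sum_i\|y-w_i\|^2.$$
*Then $\nabla\ell=G$ and $\ell\le F\le\ell+\frac L2\Delta$. For $0\le\beta\le1/\gamma$ and $y=x-\beta G$,*
$$\frac L2\Delta(y)\le\frac{r^2}{1+2r}\,\ell(y).\tag{3}$$

*Proof.* Optimality gives $\nabla F_i(w_i)=\gamma(x-w_i)$, so $\nabla\ell=G$. The bounds on $F$ are convexity and smoothness. Writing $V=\Delta(\bar w)$, we have
$$\Delta(y)=V+(1-\beta\gamma)^2\|x-\bar w\|^2\le\Delta(x),$$
$$\ell(y)=\frac1M\sum_iF_i(w_i)+\gamma\big(V+(1-\beta\gamma)\|x-\bar w\|^2\big).$$
By Lemma 1, the average of the $F_i(w_i)$ is at least $\gamma^2\Delta(x)/(2L)$. Hence $\ell(y)\ge(\gamma^2/(2L)+\gamma)\Delta(y)$, which is (3). ∎

Both lower bounds use the following federation. Let $H\ge0$ be convex and $1$-smooth. Let $A,B$ be matrices with $AA^\top+BB^\top\preceq I$, where $B$ has $m$ columns. There is one device for each $m\times m$ signed permutation matrix $U$, with the $1$-smooth envelope
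$$\tilde f_U(\xi,y)=H(A\xi+BUy).\tag{4}$$
In particular, $F(\xi,0)=H(A\xi)$. A symmetric signed permutation matrix $S\ne I$ divides the devices into the teams $\{U,SU\}$.

**Lemma 3 (Paired teams).** *Let $K=AA^\top+\frac12B(I+S)B^\top$. For every $\xi$, the equation*
$$q=\nabla H(A\xi-rKq)\tag{5}$$
*has a solution. For any solution, the reply to the query $(\xi,0)$ is $(A^\top q,0)$.*

*Proof.* Let $v$ minimize $H(A\xi-K^{1/2}v)+\|v\|^2/(2r)$. Then $q=\nabla H(A\xi-K^{1/2}v)$ satisfies $v=rK^{1/2}q$, so it solves (5).

Put $J_U=[A,\ BU]$ and $\bar J=(J_U+J_{SU})/2$. Since $S^2=I$, we have $J_U\bar J^\top=J_{SU}\bar J^\top=K$. At $w=(\xi,0)-r\bar J^\top q$, the team loss therefore has gradient $\bar J^\top q=\gamma((\xi,0)-w)$. So $w$ is the team model. Averaging over the teams and using $\sum_UU=0$ gives the reply. ∎

**Lemma 4 (Resisting oracle [9]).** *Let $\{0\}=V_0\subseteq\dots\subseteq V_T\subseteq\mathbb R^{d_0}$ be subspaces, and let $\mathcal G_t:V_t\to V_{t+1}$ be maps. Fix a server rule on $\mathbb R^d$, where $d\ge d_0+T+1$, and write $x^T=\hat x$. There is a linear isometry $Q:\mathbb R^{d_0}\to\mathbb R^d$ such that, under the replies $Q\mathcal G_t(Q^\top x^t)$, we have $Q^\top x^t\in V_t$ for all $t\le T$.*

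*Proof.* Suppose $Q$ has been defined on $V_t$ when $x^t$ is chosen. Require all its later values on $V_t^\perp$ to be orthogonal to $x^t$. This determines $Q^\top x^t\in V_t$. Extend $Q$ to $V_{t+1}$, respecting all requirements so far, and reply. After the output, extend $Q$ to $\mathbb R^{d_0}$. There are only $T+1$ requirements, so the dimension suffices. ∎

Replacing each $\tilde f_j$ by $\tilde f_j\circ Q^\top$ changes the reply map $G$ into $x\mapsto QG(Q^\top x)$ and preserves realizability.

## Appendix B. Convergence with Changing Teams (Convex Case)

### B.1 Proof of Proposition 1

Lemma 2 gives $F(x^{t+1})\le\rho\,\ell(x^{t+1})$. Also,
$$\ell(x^{t+1})=\ell(x^\circ)+\langle G^t,x^{t+1}-x^\circ\rangle\le F(x^\circ)+\frac{\|x^t-x^\circ\|^2-\|x^{t+1}-x^\circ\|^2}{2\beta}.$$
Summing proves the bound.

For sharpness, take $L=1$ and $\epsilon>0$. On $\mathbb R^2$, let $g(\xi,\zeta)=\max\{\zeta,0\}$ if $\zeta\le\epsilon\xi$, and $g=+\infty$ otherwise. Let $H$ be its envelope with parameter $1$. Give the devices of the two teams the envelopes $H(\xi,1+r+y)$ and $H(\xi,1+r-y)$, respectively.

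Since $(0,1)\in\partial g(0,0)$, we have $\nabla H(0,1)=(0,1)$. At $x=0$ the team models are therefore $(0,-r)$ and $(0,r)$, and PerMFL stays at $0$. However,
$$F(0,0)\ge\frac{(1+r)^2}{2(1+\epsilon^2)},\qquad F(r/\epsilon,0)\le g(r/\epsilon,r)+\frac12=r+\frac12.$$
The ratio of these two bounds tends to $\rho$ as $\epsilon\to0$. ∎

### B.2 Upper bound: proof of Theorem 1(a)

Fix a round with query $x$. Inequality (3) with $\beta=0$ gives $L\Delta(x)\le2r^2F(x)$. Inequality (2) gives $F(x)\le2F(y)+L\|y-x\|^2$. Since $\Delta(y)\le2\Delta(x)+2\|y-x\|^2$ and $2r^2\le1$, Lemma 2 yields
$$(1-4r^2)F(y)\le\ell(y)+2L\|y-x\|^2\qquad\text{for all }y.\tag{6}$$

Put $R_t=\|v^t-x^\circ\|^2$. The updates give $y^{t+1}-x^t=(v^{t+1}-v^t)/m_t$, and
$$\ell(y^{t+1})\le\Big(1-\frac1{m_t}\Big)F(y^t)+\frac{F(x^\circ)+\langle G^t,v^{t+1}-x^\circ\rangle}{m_t},$$
$$\langle G^t,v^{t+1}-x^\circ\rangle=\frac{2L}{m_t}\big(R_t-R_{t+1}-\|v^{t+1}-v^t\|^2\big).$$
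Substitute these into (6) with $y=y^{t+1}$ and multiply by $m_t^2$:
$$(1-4r^2)m_t^2F(y^{t+1})\le(m_t^2-m_t)F(y^t)+m_tF(x^\circ)+2L(R_t-R_{t+1}).$$

We have $4r^2m_t\le1/2$ and $0\le m_{t+1}-m_t\le1/8$. Hence
$$(1-4r^2)m_t^2\ge m_t^2-\frac{m_t}2\ge m_{t+1}^2-m_{t+1}+\frac{m_t}4.$$
Since $m_0=1$, summation gives
$$\sum_{t<T}m_tF(y^{t+1})\le4F(x^\circ)\sum_{t<T}m_t+8LR^2.$$
The sequence $m_t$ is concave, so $\sum_{t<T}m_t\ge\frac T2m_{T-1}\ge\frac T{16}\min\{T,r^{-2}\}$. Jensen's inequality finishes the proof. ∎

### B.3 Lower bound: proof of Theorem 1(b)

Let $a=r/(4+3r)$ and $c=1/\sqrt{2(T+1)}$. Index the coordinates of $\mathbb R^{T+2}$ by $0,\dots,T+1$, and define
$$\mathcal C=\{u:\ u_0+a(u_i+c)\le0\ \text{ for }1\le i\le T+1\},\qquad H(u)=\tfrac12\operatorname{dist}(u,\mathcal C)^2.$$
In (4), take $\xi\in\mathbb R^{T+1}$, $A\xi=(0,\xi)/\sqrt2$ and $B=I/\sqrt2$. The unit vector $\xi^*=-\sqrt2\,c\,(1,\dots,1)$ satisfies $F(\xi^*,0)=0$.

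In round $t$, put $k=t+1$. Use the matrix $S$ that maps $e_0\mapsto-e_k$, $e_k\mapsto-e_0$, and $e_i\mapsto-e_i$ for all other $i$. Then
$$K=\tfrac12(I-e_0e_0^\top)+\tfrac14(e_0-e_k)(e_0-e_k)^\top.$$
Let $V_t$ consist of the points $(\xi,0)$ with $\xi_i=0$ for $i>t$. We claim that a query in $V_t$ has its reply in $V_{t+1}$.

Let $q$ solve (5). Then $z=A\xi-rKq-q$ is the projection of $A\xi-rKq$ onto $\mathcal C$, and $q$ is normal to $\mathcal C$ at $z$. Thus
$$q=\sum_i\pi_i(e_0+ae_i),\qquad\pi_i\ge0,$$
where $\pi_i>0$ only if constraint $i$ is active. In particular $0\le q_k\le aq_0$. Since $\xi_k=0$,
$$z_k=\frac r4q_0-\Big(1+\frac{3r}4\Big)q_k\ge0.$$
Suppose $\pi_i>0$ for some $i>k$. Then $z_i=-(1+r/2)q_i<0\le z_k$. As constraint $k$ holds at $z$, constraint $i$ cannot be active, which is a contradiction. So $q_i=0$ for $i>k$, and Lemma 3 proves the claim.

By Lemma 4, after a suitable embedding, the output of the server rule corresponds to a point of $V_T$. That point has $\xi_{T+1}=0$, so $A\xi$ violates the last constraint by $ac$. Using $a\le1/3$,
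$$F(\hat x)\ge\frac{a^2c^2}{2(1+a^2)}\ge\frac{a^2}{5(T+1)}.\qquad∎$$

## Appendix C. Convergence with Changing Teams (Least-Squares Case)

### C.1 Upper bound: proof of Theorem 2(a)

Write $\tilde f_j(w)=\frac12\|A_jw-b_j\|^2$ with $\|A_j\|^2\le L$, allowing zero rows to represent constants. Stack the $A_j/\sqrt n$ into $A$ and the $b_j/\sqrt n$ into $b$. Then $F(x)=\frac12\|Ax-b\|^2$. Constants $C$ in this section depend only on $r$.

**Lemma 5 (Team-level angle).** *In any round, let $u=A\bar w-b$. There is a vector $q$ such that*
$$A^\top q=\sqrt\kappa\,G,\qquad\langle q,u\rangle\ge\frac{\cos\theta}2\big(\|q\|^2+\|u\|^2\big).\tag{7}$$

*Proof.* Let $\mathbf A=\operatorname{diag}(A_j)$. Let $\mathbf w$ stack the team model of each device, divided by $\sqrt n$, and put $e=\mathbf A\mathbf w-b$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections that average within teams and over all devices. The optimality conditions of the teams give
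$$G=A^\top e,\qquad\gamma(\Pi_0\mathbf w-\mathbf w)=(\Pi-\Pi_0)\mathbf A^\top e.$$
Hence
$$u=\big(I+\gamma^{-1}\mathbf A(\Pi-\Pi_0)\mathbf A^\top\big)e.$$
Since $\Pi-\Pi_0$ is an orthogonal projection, this matrix is symmetric with spectrum in $[1,\kappa]$. So $q=\sqrt\kappa\,e$ equals $Wu$, where $W$ is symmetric with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Each eigenvalue $s$ of $W$ satisfies $2s/(1+s^2)\ge2\sqrt\kappa/(1+\kappa)=\cos\theta$. ∎

**Lemma 6 (Server-level phase).** *On the open unit disc, $\Phi$ takes no value in $(-\infty,0]$. On the circle $|z|=1-1/h$, put*
$$\eta(z)=\tfrac18\sin\theta\cos\theta\,\big(h|1-z|\big)^{-\nu}.$$
*Then $2\eta\le\cos\theta$, and*
$$-\operatorname{Re}\Phi\le(\cos\theta-2\eta)|\Phi|,\qquad|\Phi|\le2|1-z|^p.$$

*Proof.* Let $s=1-z$. By symmetry, assume $\varphi=\arg s\in[0,\pi/2)$. Up to a positive factor, $\Phi=s(s^\nu+h^{-\nu})$. This is nonzero and has argument in $[0,p\varphi]\subset[0,\pi)$.

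On the circle, $\epsilon=(h|s|)^{-\nu}\le1$, which gives the bounds on $|\Phi|$ and $\eta$. The argument of $e^{i\nu\varphi}+\epsilon$ increases with $\varphi$, and $\nu\pi/2=\pi/2-\theta$. Therefore
$$\arg\Phi\le\pi-\theta-\arctan\frac{\epsilon\cos\theta}{1+\epsilon\sin\theta}\le\pi-\theta-\frac{\epsilon\cos\theta}4.$$
Concavity of the cosine on $[0,\pi/2]$ now gives
$$-\cos(\arg\Phi)\le\cos\Big(\theta+\frac{\epsilon\cos\theta}4\Big)\le\cos\theta-2\eta.\qquad∎$$

**Lemma 7 (One stage).** *There is a constant $C_0$, depending only on $r$, such that for every integer $\Gamma\ge1$, a stage of Algorithm 2 maps $v$ to a point $v^+$ with*
$$F(v^+)\le C_0\big(F(x^\circ)+\Gamma^{\nu-1}F(v)+LR^2\tau^{-p}\big).$$

*Proof.* **Generating functions.** Let $\sigma=1-1/\tau$ and $\chi_t=1-\sigma^{t+1}$. We compare $\bar w^t$ with a path from $v$ to $x^\circ$. Define
$$y^t=\bar w^t-\sigma^{t+1}v-\chi_tx^\circ,\qquad d^t=\sigma^{t+1}(Av-b)+\chi_t(Ax^\circ-b).$$
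Let $u^t,q^t$ be as in Lemma 5. Put $\delta^t=q^t-u^t$ for $t<h$, and $\delta^t=0$ for $t\ge h$. Hats denote generating functions. For example,
$$\hat\chi(z)=\frac1{\tau(1-z)(1-\sigma z)}.$$
Since $c_0=1$, the algorithm gives $\bar w^t=\sigma^{t+1}v-\gamma^{-1}\sum_{s\le t}c_{t-s}G^s$. With $\gamma'=\sqrt\kappa\,\gamma$, the following identities therefore hold for the first $h$ coefficients:
$$\hat u=A\hat y+\hat d,\qquad\hat q=\hat u+\hat\delta,\qquad A^\top\hat q=-\gamma'\Phi\,(\hat y+\hat\chi x^\circ).\tag{8}$$

We use (8) to extend the sequences to all $t$. Elimination gives
$$(\gamma'\Phi I+A^\top A)\hat y=-A^\top(\hat d+\hat\delta)-\gamma'\Phi\hat\chi x^\circ.$$
By Lemma 6, the matrix on the left is invertible throughout the open unit disc, so the solution is analytic there. Its coefficients are real and are determined recursively, so the first $h$ are those of the algorithm.

For $t\ge h$ we have $q^t=u^t$. Thus the inequality in (7) holds for every $t$. From now on $z=(1-1/h)e^{i\omega}$, and integrals are over $\omega\in[-\pi,\pi]$. Parseval's identity gives
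$$\int\operatorname{Re}\langle\hat q,\hat u\rangle\ge\frac{\cos\theta}2\int\big(\|\hat q\|^2+\|\hat u\|^2\big).\tag{9}$$

**A bound at each frequency.** Take inner products to be linear in the first argument. By (8),
$$Z:=\langle\hat q,\hat u-\hat d\rangle=-\gamma'\Phi\,\big(\|\hat y\|^2+\hat\chi\langle x^\circ,\hat y\rangle\big).$$
Lemma 6 and the triangle inequality give
$$\operatorname{Re}Z-(\cos\theta-\eta)|Z|\le\gamma'|\Phi|\big(-\eta\|\hat y\|^2+2R|\hat\chi|\,\|\hat y\|\big)\le E,$$
where $E=\gamma'R^2|\Phi||\hat\chi|^2/\eta$. Since $|Z|\le\|\hat q\|(\|\hat u\|+\|\hat d\|)$,
$$\begin{aligned}\operatorname{Re}\langle\hat q,\hat u\rangle&\le(\cos\theta-\eta)\|\hat q\|\|\hat u\|+2\|\hat q\|\|\hat d\|+E\\&\le\frac{\cos\theta}2\big(\|\hat q\|^2+\|\hat u\|^2\big)-\frac\eta2\|\hat u\|^2+\frac2\eta\|\hat d\|^2+E.\end{aligned}$$
Integrating and comparing with (9), we obtain
$$\int\eta\|\hat u\|^2\le4\int\frac{\|\hat d\|^2}\eta+2\int E.\tag{10}$$

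**The integrals.** As $2\le\tau\le h$, we have $|1-z|\asymp1/h+|\omega|$ and $|1-\sigma z|\asymp1/\tau+|1-z|$, with absolute constants. Because $0<\nu<1$,
$$\int\frac1{\eta|1-z|^2}\le Ch,\qquad\int\frac1{\eta|1-\sigma z|^2}\le Ch^\nu\tau^{1-\nu},\tag{11}$$
$$\int\frac{|\Phi||\hat\chi|^2}\eta\le\frac{Ch^\nu}{\tau^2}\int_0^\infty\frac{s^{2\nu-1}}{(1/\tau+s)^2}\,ds\le Ch^\nu\tau^{-2\nu}.$$
Also, $|\hat\chi|\le1/|1-z|$, so
$$\|\hat d\|^2\le\frac{4F(v)}{|1-\sigma z|^2}+\frac{4F(x^\circ)}{|1-z|^2}.$$
Substituting into (10), with $h=\Gamma\tau$ and $\gamma'\le CL$, gives
$$\int\eta\|\hat u\|^2\le Ch\big(F(x^\circ)+\Gamma^{\nu-1}F(v)+LR^2\tau^{-p}\big).\tag{12}$$

**The output.** We have
$$Av^+-b=\frac1h\sum_{t<h}u^t=\frac1{2\pi h}\int\hat u(z)\sum_{t<h}z^{-t}.$$
Since $|z|^{-h}\le4$, the last sum has modulus at most $5/|1-z|$. Cauchy–Schwarz and (11) give $F(v^+)\le\frac Ch\int\eta\|\hat u\|^2$. Now apply (12). ∎

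**Combining the stages.** Choose $\Gamma$ so that $C_0\Gamma^{\nu-1}\le1/8$. Let $v_k$ be the point after $k$ stages. Then
$$F(v_k)\le\tfrac18F(v_{k-1})+C_0\big(F(x^\circ)+LR^22^{-kp}\big),$$
and $F(v_0)\le2F(x^\circ)+LR^2$ by (2). Since $2^p/8\le1/2$, induction gives
$$F(v_k)\le C\big(F(x^\circ)+LR^22^{-kp}\big).$$
If exactly $k$ stages are complete after $T$ rounds, then $T<\Gamma2^{k+2}$. This proves Theorem 2(a). ∎

### C.2 Lower bound: proof of Theorem 2(b)

The first lemma lets a finite federation realize prescribed matrices exactly. Its approximation step follows Lax's idea of approximating measure-preserving maps by permutations [18].

**Lemma 8 (Universal pairings).** *Fix $D,T\ge1$ and $0\le\alpha<1$. There are an integer $m$ and symmetric $m\times m$ permutation matrices $S_0,\dots,S_{T-1}$, none equal to $I$, with the following property. For all symmetric $D\times D$ matrices $O_0,\dots,O_{T-1}$ of norm at most $\alpha$, there is $E\in\mathbb R^{D\times m}$ such that*
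$$EE^\top=I,\qquad ES_tE^\top=O_t\quad\text{for all }t.$$

*Proof.* Call a tuple $(O_t)$ *attainable* if it has such a representation for some $m$, $(S_t)$ and $E$. Attainable tuples lie in the convex body $\mathcal K$ of tuples of symmetric contractions. They form a convex set: use $S_t\oplus S_t'$ and $[\sqrt s\,E,\ \sqrt{1-s}\,E']$.

We show that they are dense in $\mathcal K$. Given $(O_t)\in\mathcal K$, form the symmetric orthogonal (Halmos) dilations
$$\tilde O_t=\begin{pmatrix}O_t&(I-O_t^2)^{1/2}\\(I-O_t^2)^{1/2}&-O_t\end{pmatrix}.$$
Choose $x_1,x_2,\dots\in\mathbb R^{2D}$ whose empirical measures converge to the standard Gaussian in the quadratic Wasserstein distance. Put $X=k^{-1/2}[x_1,\dots,x_k]$, so that $XX^\top\to I$ as $k\to\infty$.

The Gaussian is invariant under $\tilde O_t$. An optimal coupling of two uniform $k$-point measures can be taken to be a permutation. Hence there are permutation matrices $P_t$ with $\|XP_t-\tilde O_tX\|_F\to0$. Let $X'$ consist of the first $D$ rows of $(XX^\top)^{-1/2}X$, and set
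$$E=\frac1{\sqrt2}[X',\ X'],\qquad S_t=\begin{pmatrix}0&P_t\\P_t^\top&0\end{pmatrix}.$$
Then $EE^\top=I$ and $ES_tE^\top\to O_t$, which proves density.

A dense convex subset of a finite-dimensional convex body contains its interior. The compact set $\alpha\mathcal K$ therefore lies in the convex hull of finitely many attainable tuples. The direct sums of their permutation matrices have the required property. ∎

Define the open lens
$$\Lambda=\{z\in\mathbb C\setminus\{0,1\}:\ |\arg(1/z-1)|<\theta\}.$$
The next lemma is a weighted form of Szegő's corner inequality [14].

**Lemma 9.** *There are finitely many points $z_i\in\Lambda$ and probability weights $\pi_i$ such that every real polynomial $P$ of degree at most $T$ with $P(0)=1$ satisfies*
$$\sum_i\pi_i|z_i||P(z_i)|^2\ge\tfrac1{12}(4T+2)^{-p}.$$

*Proof.* Let $k=2T+1$ and $Y(z)=zP(z)^2$. Write $\|Y\|$ for the supremum of $|Y|$ on $\Lambda$.

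Since $p\pi/2=\pi-\theta$, the function $\psi(z)=(z/(z-1))^{1/p}$ maps the exterior of $\bar\Lambda$ conformally onto the right half-plane, with $\psi(\infty)=1$. Thus $\Psi=(1+\psi)/(1-\psi)$ has modulus $1$ on $\partial\Lambda$ and a simple pole at infinity. The maximum principle for $Y/\Psi^k$ gives $|Y|\le\|Y\||\Psi|^k$ outside the lens.

Consider the circle $|z|=\frac12(2k)^{-p}$. At its points outside the lens, $|\psi|\le1/(2k)$, so
$$|\Psi|^k\le\Big(\frac{2k+1}{2k-1}\Big)^k\le3.$$
Hence $|Y|\le3\|Y\|$ on the whole circle. Cauchy's estimate gives $1=|Y'(0)|\le6(2k)^p\|Y\|$.

By compactness, there is a finite subset $\{z_i\}$ of $\Lambda$ on which every polynomial of degree at most $k$ attains at least half its supremum. Therefore
$$\inf_P\max_i|z_i||P(z_i)|^2\ge\tfrac1{12}(2k)^{-p}.$$
The weighted sum in the statement is convex in $P$ and linear in $\pi$, and $\pi$ ranges over a compact simplex. The minimax theorem provides the weights. ∎

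**The operator to be imitated.** The open disc with diameter $[1,\kappa]$ consists of the points $1+r(1+o)/2$ with $|o|<1$. Their arguments fill $(-\theta,\theta)$. For each $z_i$ we can therefore choose $|o_i|<1$ and $k_i\in(0,1)$ with
$$\frac1{z_i}-1=\frac{1-k_i}{\kappa k_i}\Big(1+r\,\frac{1+o_i}2\Big).$$
Equivalently,
$$\frac{z_i}\kappa=\frac{k_i}{1+rk_i+r(1-k_i)(1+o_i)/2}.\tag{13}$$
The denominator has real part at least $1$, so $k_i\ge|z_i|/\kappa$.

Use one complex coordinate for each $z_i$, and regard the resulting space as $\mathbb R^D$. Define
$$A=\operatorname{diag}(\sqrt{k_i}),\qquad B_0=\operatorname{diag}(\sqrt{1-k_i}),\qquad\Omega=\operatorname{diag}(o_i),\qquad Z=\operatorname{diag}(z_i).$$
Let $\xi^*=(\sqrt{\pi_i})_i$, a unit vector, and put $H(u)=\frac12\|u-A\xi^*\|^2$. Apply Lemma 8 with $\alpha=\|\Omega\|<1$. This fixes $m$, the number of devices and the schedule $(S_t)$, independently of the server rule.

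**The transcript.** Define subspaces of $\mathbb R^D\times\mathbb R^m$, and a map, by
$$V_t=\operatorname{span}_{\mathbb R}\{Z\xi^*,\dots,Z^t\xi^*\}\times\{0\},\qquad\mathcal G(\xi,0)=\big(\kappa^{-1}Z(\xi-\xi^*),\,0\big).$$
Then $\mathcal G(V_t)\subseteq V_{t+1}$. Given a server rule in dimension $D+m+T+1$, apply Lemma 4 with $\mathcal G_t=\mathcal G$. This yields an isometry $Q$ and points $Q^\top x^t=(\xi^t,0)\in V_t$ for $t\le T$.

**A federation with this transcript.** For $t<T$, put
$$q^t=\Big(I+rA^2+\frac r2B_0(I+\Omega)B_0\Big)^{-1}A(\xi^t-\xi^*).$$
By (13), $Aq^t=\kappa^{-1}Z(\xi^t-\xi^*)$.

Since $\|\Omega B_0q^t\|\le\alpha\|B_0q^t\|$, there is a real symmetric matrix $O_t$ of norm at most $\alpha$ with
$$O_tB_0q^t=\Omega B_0q^t.$$
Indeed, a multiple of a reflection or of the identity will do. Let $E$ be the matrix that Lemma 8 gives for these $O_t$.

Take the federation (4) with $B=B_0E$. Its losses are quadratic, $AA^\top+BB^\top=I$, and $F(\xi^*,0)=0$. In round $t$, the matrix of Lemma 3 is
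$$K=A^2+\tfrac12B_0(I+O_t)B_0.$$
By the choice of $O_t$, we have $(I+rK)q^t=A(\xi^t-\xi^*)$, which is (5). The reply is therefore exactly $\mathcal G(\xi^t,0)$. After embedding by $Q$, this federation reproduces the whole transcript, and so the server rule gives the same output.

**The error.** Since $(\xi^T,0)\in V_T$, we have $\xi^*-\xi^T=P(Z)\xi^*$ for a real polynomial $P$ of degree at most $T$ with $P(0)=1$. By Lemma 9 and $k_i\ge|z_i|/\kappa$,
$$F(\hat x)=\frac12\sum_i\pi_ik_i|P(z_i)|^2\ge\frac1{24\kappa\,(4T+2)^p}.$$
Undoing the normalization $L=R=1$ proves Theorem 2(b). ∎
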